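\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\osc}{\operatorname{osc}_n}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\XX}{\mathbf X_n}
\newcommand{\En}{\mathcal E}
\newcommand{\Be}{\mathcal B}

\begin{document}

\noindent{\LARGE\bf Guided Penalized Spline Regression for Every Consistent Choice of Knots and Penalty}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
{\it
We study the estimator that corrects a first-step fit, called the guide, by a penalized spline fitted to its residuals. Under a random design, we show that it is consistent at an interior point for all smooth regression functions if and only if an explicit bandwidth $h_n$ satisfies $h_n\to0$ and $nh_n\to\infty$. Throughout this range we obtain the leading bias and variance in closed form and prove asymptotic normality. The spline degree and the penalty order are arbitrary, there may be more knots than observations, and the errors need only uniformly integrable squares. The guide may be selected from the data and need not converge. The remainder in the bias shrinks with the error of the guide, which gives rates between the nonparametric and the parametric one.}
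\end{abstract}

{\small{\bf Keywords} Asymptotic normality; Bias reduction; Equivalent kernel; Parametric guide; Penalized spline; Random design}

\section{Introduction}

A parametric regression fit is stable and easy to read, but it stays wrong when the model is wrong. A smoother is consistent, but it ignores what is known about the shape of the curve. Guided smoothing fits a model first and then smooths what the model has missed.

For kernel smoothers this idea was developed by Hjort and Glad (1995), Glad (1998), Martins-Filho et al.\ (2008), Fan et al.\ (2009) and Lee et al.\ (2020). Hengartner et al.\ (2009) used a nonparametric guide. Yoshida and Naito (2012) took as the smoother the penalized spline of Eilers and Marx (1996), with degree $p$, $K_n$ knot intervals and an $m$th difference penalty of weight $\lambda_n$. They expanded the bias and variance when $K_n=o(n^{1/2})$ and $\lambda_nK_n/n\to0$. They proved asymptotic normality when $K_n=O(n^{1/(2p+1)})$ and $\lambda_n=O(n^{p/(2p+1)})$, assuming four moments and an asymptotically linear first step.

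More is known without a guide. For $\lambda_n=0$, Zhou et al.\ (1998) found the local bias and variance, and Huang (2003) proved normality under $K_n\log n/n\to0$; see also Belloni et al.\ (2015). Claeskens et al.\ (2009) separated a regime of few knots from a regime of many knots. In the latter, where $\lambda_nK_n/n\to\infty$, Li and Ruppert (2008), Wang et al.\ (2011) and Xiao et al.\ (2012) obtained equivalent kernels and limit laws, mainly for equally spaced designs. Xiao (2019) gave global rates and local bias and variance results for several penalties, and Huang and Su (2021) gave rates in more general models. The work closest to ours is Schwarz and Krivobokova (2016). They derived the pointwise bias and variance across both regimes for an equally spaced design, a derivative penalty and $p=2m-1$, and indicated without proof a modification for other designs. The form of our bias and the Fourier description of our variance follow theirs.

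We extend the theorems of Yoshida and Naito to every sequence $(K_n,\lambda_n)$ for which the estimator is consistent, and we identify those sequences exactly. We know of no earlier random-design theorem that covers this range, even without a guide. The range includes cases in which the matrix of the normal equations is singular, so it cannot be treated by comparing that matrix with its expectation. Instead we show that the weights of the smoother lose a fixed fraction of their energy across each well-sampled interval, whatever happens on the other intervals. The resulting bias expansion holds for all residual functions at once, and this removes the need for an expansion of the first step.

Section 2 defines the estimator and Section 3 states the main results. Section 4 applies them to the choice of the guide and of the tuning parameters. Section 5 discusses their limits. All proofs are in the Appendix.

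\section{Guided penalized spline estimator}

Let $Y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,n$, where the pairs $(X_i,\varepsilon_i)$ are independent copies of $(X,\varepsilon)$. The variable $X$ has a density $q$ on $[0,1]$, $E[\varepsilon|X]=0$ and $V[\varepsilon|X=u]=\sigma^2(u)$. We write $\XX=(X_1,\dots,X_n)$ and fix $x\in(0,1)$ and integers $p\ge0$, $m\ge1$.

Let $M$ be the right-continuous $B$-spline of degree $p$ with knots $0,1,\dots,p+1$ and integral one. Put $I=\{-p,\dots,K_n-1\}$ and $B(u)=(M(K_nu-k))_{k\in I}$, and let $Z$ have rows $B(X_i)'$. Define $Q_m$ by $b'Q_mb=\sum_{k,k+m\in I}(\Delta^mb_k)^2$, where $\Delta b_k=b_{k+1}-b_k$. For $\lambda_n\ge0$, the weights of the penalized spline at $x$ are
$$
w_i=B(x)'(Z'Z+\lambda_nQ_m)^+B(X_i),
$$
where $+$ denotes the Moore--Penrose inverse.

Take $\gamma=0$ for additive and $\gamma=1$ for multiplicative correction. For a guide $g$, positive if $\gamma=1$, the estimator is
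$$
\hat f(x|g)=g(x)+g(x)^\gamma\sum_{i=1}^nw_i\frac{Y_i-g(X_i)}{g(X_i)^\gamma}.
$$
Yoshida and Naito use a fitted parametric model $g=f(\cdot|\hat\beta)$. In terms of the residual function $r_g=(f-g)/g^\gamma$,
\begin{equation}\label{dec}
\hat f(x|g)-f(x)=g(x)^\gamma\Big\{\sum_iw_ir_g(X_i)-r_g(x)\Big\}+\sum_iw_i\varepsilon_i\Big\{\frac{g(x)}{g(X_i)}\Big\}^\gamma .
\end{equation}

\section{Asymptotic results}

The amount of smoothing at $x$ is measured by
$$
\tau_n=\frac{\lambda_nK_n}{nq(x)},\qquad h_n=\frac{(1+\tau_n)^{1/(2m)}}{K_n}.
$$
The sequences $K_n$ and $\lambda_n$ are nonrandom.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item $f$ is bounded, and $q$ is continuous and positive at $x$.
\item $\sigma^2$ is continuous and positive at $x$, and $\sup_uE[\varepsilon^2\mathbf 1(|\varepsilon|>t)|X=u]\to0$ as $t\to\infty$.
\item $h_n\to0$ and $nh_n\to\infty$.
\end{enumerate}

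Fix an integer $\ell\ge p+1$ and a compact interval $U\subset(0,1)$ with $x$ in its interior. For a function $r$ on $[0,1]$, let
$$
\|r\|=\sup_{[0,1]}|r|+\max_{j\le\ell}\sup_U|r^{(j)}|,\qquad
\osc(r)=\sup_{|u-x|\le\sqrt{h_n}}|r^{(\ell)}(u)-r^{(\ell)}(x)|,
$$
with $\|r\|=\infty$ unless $r\in C^\ell(U)$. Let $\Lip(r)$ be the Lipschitz constant of $r$ on $[0,1]$. With $\Be_j$ the $j$th Bernoulli polynomial and $\{t\}$ the fractional part of $t$, define the approximation and shrinkage biases
$$
b_a(r)=-\frac{r^{(p+1)}(x)\,\Be_{p+1}(\{K_nx\})}{(p+1)!\,K_n^{p+1}},\qquad
b_\lambda(r)=(-1)^{m+1}\frac{\lambda_n\,r^{(2m)}(x)}{nq(x)K_n^{2m-1}}.
$$
If $\ell<2m$, set $b_\lambda=0$. Put $b(x|g)=g(x)^\gamma\{b_a(r_g)+b_\lambda(r_g)\}$. The scale of the bias is
$$
a_n=K_n^{-(p+1)}+\frac{\tau_n}{1+\tau_n}h_n^{\min(\ell,2m)}+n^{-3/4}\mathbf 1(nh_n<\log^2n).
$$
The last term is present only when the standard deviation is at least of order $1/\log n$, so it has no effect on limit laws or on the leading mean squared error.

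For the variance, let
$$
\Phi(t,\omega)=\sum_{k\in\mathbb Z}M(t-k)e^{\mathrm ik\omega},\qquad
A(\omega)=\int_0^1|\Phi(t,\omega)|^2dt,\qquad D(\omega)=\{2\sin(\omega/2)\}^{2m},
$$
$$
v(\tau,t)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{A(\omega)|\Phi(t,\omega)|^2}{\{A(\omega)+\tau D(\omega)\}^2}\,d\omega,\qquad
v_n=\frac{\sigma^2(x)K_n}{nq(x)}\,v(\tau_n,K_nx).
$$
The function $v$ has period one in $t$. We begin with the second step alone.

\begin{proposition}\label{prop}
Under the Assumptions, $v_n\asymp(nh_n)^{-1}$ and $\sum_iw_i^2\sigma^2(X_i)=v_n\{1+o_P(1)\}$. Moreover, there are $\Gamma_n=O_P(1)$ and $\xi_n=o_P(1)$, depending only on $\XX$, such that with probability tending to one
$$
\Big|\sum_iw_ir(X_i)-r(x)-b_a(r)-b_\lambda(r)\Big|\le a_n\{\Gamma_n\osc(r)+\xi_n\|r\|\}
$$
simultaneously for all $r$ with $\|r\|<\infty$.
\end{proposition}

Because the bound is simultaneous, $r$ may depend on the data. We first apply it to a guide $\hat g$ that converges to a fixed function $g_0$. The case $\hat g=g_0$ is included.

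\begin{theorem}\label{mom}
Let the Assumptions hold, with $\|f\|+\|g_0\|<\infty$. If $\gamma=1$, let $g_0$ and $\hat g$ belong to $\{g:g\ge1/C_0,\ \|g\|+\Lip(g)\le C_0\}$ for a constant $C_0$. Suppose that
$$
\rho_n^2=E\big[\{\|\hat g-g_0\|+\gamma\Lip(\hat g-g_0)\}^2\,\big|\,\XX\big]=o_P(1),
$$
where the Lipschitz term is omitted if $\gamma=0$. Then
$$
E[\hat f(x|\hat g)|\XX]=f(x)+b(x|g_0)+o_P(a_n)+\gamma\rho_nO_P(\sqrt{h_n/n}).
$$
If also $\rho_na_n=o_P(\sqrt{v_n})$, then $V[\hat f(x|\hat g)|\XX]=v_n\{1+o_P(1)\}$. In particular, if $\rho_n=O_P(n^{-1/2})$, the variance formula holds and the remainder in the mean is $o_P(a_n+n^{-1})$.
\end{theorem}

For the limit law, the guide need not converge.

\begin{theorem}\label{clt}
Let the Assumptions hold; $f$ may depend on $n$ if it is uniformly bounded. Let $\hat g$ be any data-dependent guide for which $\hat r=r_{\hat g}$ has $\|\hat r\|<\infty$. If $\gamma=1$, suppose that $\sup\hat g+\sup(1/\hat g)+\Lip(\hat g)=O_P(1)$. Then
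\begin{equation}\label{exp}
\hat f(x|\hat g)-f(x)=b(x|\hat g)+\sqrt{v_n}\,Z_n+a_n\{O_P(1)\osc(\hat r)+o_P(1)\|\hat r\|\},\qquad Z_n\xrightarrow{D}N(0,1).
\end{equation}
Consequently, if $\|\hat r\|=O_P(\delta_n)$, $\osc(\hat r)=o_P(\delta_n)$ and $\delta_na_n=O(\sqrt{v_n})$ for some $\delta_n>0$, then
\begin{equation}\label{norm}
\frac{\hat f(x|\hat g)-f(x)-b(x|\hat g)}{\sqrt{v_n}}\xrightarrow{D}N(0,1).
\end{equation}
Both statements remain true with $\hat f(x|\tilde g)$ in place of $\hat f(x|\hat g)$, for any guide $\tilde g$, smooth or not, such that $\sup|\tilde g-\hat g|=o_P(\sqrt{v_n})$.
\end{theorem}

Outside Assumption 3 the estimator is not even consistent.

\begin{theorem}\label{iff}
Let Assumptions 1 and 2 hold, and fix $g_0\in C^\infty[0,1]$, positive if $\gamma=1$. Then $\hat f(x|g_0)\to f(x)$ in probability for every $f\in C^\infty[0,1]$ if and only if $h_n\to0$ and $nh_n\to\infty$.
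\end{theorem}

The remainder in (\ref{exp}) is proportional to the size of $\hat r$. An accurate guide therefore improves the rate as well as the constant.

\begin{corollary}\label{rate}
Let $\ell=\max(p+1,2m)$, and let the model and $\hat g$ be as in the first part of Theorem \ref{clt}.

(a) If $\|\hat r\|=O_P(\delta_n)$, $\delta_n\le1$ and $n\delta_n^2\to\infty$, then $K_n$ and $\lambda_n$ can be chosen so that
$$
\hat f(x|\hat g)-f(x)=O_P\big(\delta_n^{1/(2\ell+1)}n^{-\ell/(2\ell+1)}\big).
$$

(b) If $\|\hat r\|=O_P(n^{-1/2})$, then $\{\hat f(x|\hat g)-f(x)\}/\sqrt{v_n}\xrightarrow{D}N(0,1)$ under Assumption 3, however slowly $h_n$ tends to zero.
\end{corollary}

\noindent{\bf Remark 1}\quad
Yoshida and Naito (2012) assume $\tau_n\to0$, and their bias expansion has a remainder $o_P(\tau_n)$. In that range the corresponding part of our remainder is $o_P(\tau_nK_n^{-\min(\ell,2m)})$, with $\ell=p+1$ under their smoothness condition. The gain matters because the shrinkage bias itself is only of order $\tau_nK_n^{-2m}$. Their first step is covered by the last sentence of Theorem \ref{clt}, with $\tilde g=f(\cdot|\hat\beta)$ and with $\hat g$ equal to its limit $f(\cdot|\beta_0)$.

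\medskip
\noindent{\bf Remark 2}\quad
For $\lambda_n=0$, Assumption 3 reads $K_n\to\infty$ and $K_n=o(n)$, with no logarithm. If the design is uniform and $K_n\log n/n\to\infty$, then with probability tending to one some $B$-spline has no observation in its support. The matrix $Z'Z$ is then singular, and the theorems still apply.

\medskip
\noindent{\bf Remark 3}\quad
We have $0<\min A\le A\le A(0)=1$, $|\Phi|\le1$ and $D(\omega)\ge(2|\omega|/\pi)^{2m}$ on $[-\pi,\pi]$. Also $|\Phi(t,\omega)|\to1$ uniformly in $t$ as $\omega\to0$. Rescaling $\omega$ and using dominated convergence gives, uniformly in $t$ as $\tau\to\infty$,
\begin{equation}\label{cm}
\tau^{1/(2m)}v(\tau,t)\to c_m=\frac1{2\pi}\int_{\mathbb R}\frac{dy}{(1+y^{2m})^2}=\frac{2m-1}{4m^2\sin\{\pi/(2m)\}}.
\end{equation}
This is the variance constant known for many knots. The factor $1/q(x)$ in $b_\lambda$ expresses the lack of design adaptivity noted by Li and Ruppert (2008).

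\section{Selection of the guide and the tuning parameters}

Suppose that $\|f\|<\infty$ and that finitely many fitted models $\hat g_k$ are available. Let each satisfy the conditions on the guide in Theorem \ref{clt}, with $\|\hat g_k-g_k\|=o_P(1)$ for a fixed $g_k$. For any rule that selects $\hat g$ among them,
$$
\|\hat r\|=O_P(1),\qquad \osc(\hat r)\le\max_k\{\osc(r_{g_k})+2\|r_{\hat g_k}-r_{g_k}\|\}=o_P(1).
$$
Thus (\ref{norm}) holds after selection whenever $a_n=O(\sqrt{v_n})$, even if the selected model remains random in the limit.

Now let $p+1=2m=\ell$, as for cubic splines with second differences. With $\mu=g(x)^\gamma r_g^{(2m)}(x)$,
\begin{equation}\label{both}
b(x|g)=\frac{(-1)^{m+1}\mu}{K_n^{2m}}\Big\{\tau_n+(-1)^m\frac{\Be_{2m}(\{K_nx\})}{(2m)!}\Big\}.
\end{equation}
Yoshida and Naito select a guide by comparing the two parts of the bias separately with those of the unguided spline. By (\ref{both}), to leading order both comparisons reduce to the single inequality $|\mu|<|f^{(2m)}(x)|$.

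To compare tunings, we average $b(x|g)^2+v_n$ over the position $t=\{K_nx\}$ of the point between two knots. This gives
$$
\mathrm{AMSE}(K,\tau)=\frac{\mu^2(\beta_m+\tau^2)}{K^{4m}}+\frac{\sigma^2(x)K}{nq(x)}\bar v(\tau),\qquad
\beta_m=\sum_{k\ne0}(2\pi k)^{-4m},\quad \bar v(\tau)=\int_0^1v(\tau,t)\,dt .
$$

\begin{corollary}\label{opt}
Let $\mu\ne0$ and $\mathcal R(\tau)=\min_{K>0}\mathrm{AMSE}(K,\tau)$. Then $\mathcal R$ is minimized at some $\tau^*\in(0,\infty)$ that depends only on $m$, and
$$
\mathcal R(\tau^*)<\mathcal R(0)<\lim_{\tau\to\infty}\mathcal R(\tau).
$$
\end{corollary}

By this criterion the best tuning has $\lambda_nK_n/n$ tending to a positive finite limit. It lies outside both the range of Yoshida and Naito and the range of the many-knot theory.

\section{Discussion}

At an interior point, the guided penalized spline has an explicit Gaussian expansion on exactly the range of tunings where it is consistent. Our results do not cover boundary points, which Wang et al.\ (2011) and Xiao et al.\ (2012) treat for many knots. They are pointwise, and they do not cover $K_n$ or $\lambda_n$ chosen from the same data. The comparison in Corollary \ref{opt} is asymptotic, and we have not examined it in finite samples.

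\section*{Appendix}

We drop the index $n$ from $K$, $\lambda$, $\tau$ and $h$. The letters $C$ and $c$ denote positive constants that do not depend on $n$, $K$ or $\tau$. We work on the scale $t=Ku$ and put
$$
T_i=KX_i,\quad t_0=Kx,\quad L=Kh=(1+\tau)^{1/(2m)},\quad \kappa=\frac K{nq(x)},\quad \nu=\kappa\sum_i\delta_{T_i}.
$$
Let $S_b(t)=\sum_kb_kM(t-k)$ and
$$
\langle b,\tilde b\rangle_n=\int S_bS_{\tilde b}\,d\nu+\tau\sum_{k,k+m\in I}\Delta^mb_k\,\Delta^m\tilde b_k=\kappa\,b'(Z'Z+\lambda Q_m)\tilde b .
$$
Let $\langle\cdot,\cdot\rangle_\circ$ be the same form on square-summable sequences, with Lebesgue measure on $\mathbb R$ in place of $\nu$ and $\mathbb Z$ in place of $I$. For a set $H$ of consecutive integers, let
$$
|b|_H^2=\sum_{k\in H}b_k^2+\tau\sum_{k,k+m\in H}(\Delta^mb_k)^2.
$$
We use the following standard facts (de Boor (2001)). The translates of $M$ are nonnegative and sum to one. Every spline of degree $p$ with integer knots has a unique expansion in them. The $p+1$ translates that are nonzero on a unit knot interval are linearly independent there. The total variation of $S_b$ is at most $\sum|\Delta b_k|$.

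Put $N=4(p+m)\lceil L\rceil$ and $k_j=\lfloor t_0\rfloor-p+jN$. We call $W_j=[k_j,k_{j+1})$ a block, and write $I_j=W_j\cap\mathbb Z$ and $W_j'=[k_j+p,k_{j+1})$. Then $t_0\in W_0'$, and on $W_j'$ the spline $S_b$ involves only the coefficients indexed by $I_j$. The discrepancy of a block is
$$
d_j=L^{-1}\sup\{|\nu(W)-\operatorname{length}(W)|:W\subset W_j\text{ an interval}\}.
$$
Fix a smooth function $\chi$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$, and let $\chi^{(j)}_k=\chi((k-k_j)/N)$. This sequence is $0$ for $k\le k_j+p+m$ and $1$ for $k\ge k_{j+1}-p-m$.

\begin{lemma}\label{det}
(a) Let $H$ have at least $N$ elements, possibly infinitely many. If $|\Delta^i\phi_k|\le CL^{-i}$ for $0\le i\le m$ and all $k$, then $|\phi b|_H\le C|b|_H$.

(b) Let $(W,H)$ be $(W_j',I_j)$ or $(W_j,I_{j-1}\cup I_j)$. Then
$$
\sup_W|S_b|\le\max_H|b_k|\le CL^{-1/2}|b|_H,\qquad
\Big|\int_WS_bS_{\tilde b}\,(d\nu-dt)\Big|\le Cd_j|b|_H|\tilde b|_H .
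$$
\end{lemma}

\begin{proof}
Write $\|\cdot\|_2$ for the Euclidean norm over the differences available in $H$. We claim that
\begin{equation}\label{interp}
\|\Delta^ib\|_2\le CL^{-i}|b|_H,\qquad 0\le i\le m.
\end{equation}
First let $H$ have $N$ elements, and let $P$ be the polynomial of degree less than $m$ that agrees with $b$ at the first $m$ of them. Repeated summation gives $\|\Delta^i(b-P)\|_2\le N^{m-i}\|\Delta^mb\|_2$. On polynomials of degree less than $m$, the forms $N^{-1}\sum_{k=0}^{N-1}Q(k/N)^2$ are positive definite and converge to $\int_0^1Q^2$. They are therefore uniformly equivalent to $\sup_{[0,1]}Q^2$, and so $\|\Delta^iP\|_2\le CN^{-i}\|P\|_2$. Hence
$$
\|\Delta^ib\|_2\le CN^{-i}(\|b\|_2+N^m\|\Delta^mb\|_2),
$$
which gives (\ref{interp}) because $N^{2m}\le C(1+\tau)$. For longer $H$, sum over sets of $N$ consecutive integers that have bounded overlap and together contain every run of $m+1$ indices. Part (a) follows from (\ref{interp}), the Leibniz rule and $\tau\le L^{2m}$.

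In (b), (\ref{interp}) gives $\sum|\Delta b_k|\le CL^{-1/2}|b|_H$. The average of $|b_k|$ over $H$ obeys the same bound, and hence so does the maximum. The supremum and the total variation of $S_bS_{\tilde b}$ on $W$ are thus at most $CL^{-1}|b|_H|\tilde b|_H$. Integration by parts completes the proof.
\end{proof}

Divide each block into $J$ equal intervals. Call the block {\it good} if the $\nu$-mass of each lies between $1-1/J$ and $1+1/J$ times its length. A good block has $d_j\le C/J$ and $\nu(W_j)\le2N$. Call a block {\it inner} if it is contained in $KU$. Define
$$
\En_j(b)=\int_{W_j}S_b^2\,d\nu+\tau\sum_{k\in I_j;\ k,k+m\in I}(\Delta^mb_k)^2,\qquad\text{so that}\quad\sum_j\En_j(b)=\langle b,b\rangle_n.
$$
For large $K$, the restriction $k,k+m\in I$ is void on inner blocks. Local linear independence gives $\int_{W_j'}S_b^2\,dt\ge c\sum_{I_j}b_k^2$, so $\En_j(b)\ge(c-Cd_j)|b|_{I_j}^2$ on an inner block, by Lemma \ref{det}(b). We fix $J$ so large that
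\begin{equation}\label{coer}
|b|_{I_j}^2\le C\En_j(b)\quad\text{on every good inner block.}
\end{equation}
If $H$ is the union of the $I_j$ over consecutive good inner blocks, it follows that $|b|_H^2\le C\sum\En_j(b)$, summed over those blocks.

Shrinking $U$ only strengthens Proposition \ref{prop}. We may therefore assume that $P(X\in U)\le1/2$ and $|q/q(x)-1|\le1/(2J)$ on $U$. Bernstein's inequality gives
\begin{equation}\label{bad}
P(W_j\text{ is not good})\le Ce^{-cnh}\quad\text{for every inner block.}
\end{equation}
The same holds if the design is replaced by a Poisson process of intensity $nq$. Under Assumption 3, the argument can be repeated with arbitrarily large $J$ for any fixed $j$, which shows that $d_j=o_P(1)$.

If $W_0$ is inner and good, then Lemma \ref{det}(b) and (\ref{coer}) give
\begin{equation}\label{eval}
S_b(t_0)^2\le CL^{-1}\langle b,b\rangle_n\quad\text{for all }b.
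\end{equation}
Let $G=\kappa^{-1}(Z'Z+\lambda Q_m)^+B(x)$, so that $w_i=\kappa S_G(T_i)$. Under (\ref{eval}), $B(x)$ is orthogonal to the null space of $Z'Z+\lambda Q_m$. Consequently
\begin{equation}\label{green}
\langle G,b\rangle_n=S_b(t_0)\ \text{ for all }b,\qquad \langle G,G\rangle_n\le C/L,\qquad\sum_iw_i=1,
\end{equation}
where the last two statements come from $b=G$ and $b\equiv1$.

Since $\langle b,b\rangle_\circ\asymp|b|_{\mathbb Z}^2$, there is a unique $G^\circ$ with $\langle G^\circ,b\rangle_\circ=S_b(t_0)$ for all square-summable $b$. The Fourier coefficients of $A$ are $\int M(t)M(t-k)\,dt$. Hence $\sum_kG_k^\circ e^{\mathrm ik\omega}=\Phi(t_0,\omega)/\{A(\omega)+\tau D(\omega)\}$. Setting $\omega=0$ and using Parseval's identity, we get
\begin{equation}\label{four}
\sum_kG_k^\circ=\int S_{G^\circ}\,dt=1,\qquad\int S_{G^\circ}^2\,dt=v(\tau,t_0).
\end{equation}

The Assumptions are in force in Lemmas \ref{decay}--\ref{wts}. The next proof adapts the hole-filling argument of Widman (1971) to randomly placed good blocks. Douglas et al.\ (1975) used a related decay argument for $L_2$ projections.

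\begin{lemma}\label{decay}
For some $c>0$, $\sum_je^{c|j|}\En_j(G)=O_P(L^{-1})$. The corresponding energies for $\langle\cdot,\cdot\rangle_\circ$ satisfy $\En_j^\circ(G^\circ)\le CL^{-1}e^{-c|j|}$.
\end{lemma}

\begin{proof}
We work on the event that $W_0$ is good, whose probability tends to one. Let $W_j$, $j\ge1$, be good and inner, and take $b=\chi^{(j)}G$ in (\ref{green}). Then $S_b(t_0)=0$. We have $S_b=0$ to the left of $W_j'$ and $S_b=S_G$ to its right. Also $\Delta^mb_k=0$ for $k<k_j$, and $\Delta^mb_k=\Delta^mG_k$ for $k\ge k_{j+1}-m$. By Lemma \ref{det} and (\ref{coer}),
$$
\sum_{i>j}\En_i(G)\le\Big|\int_{W_j'}S_GS_b\,d\nu+\tau\sum_{k,k+m\in I_j}\Delta^mG_k\Delta^mb_k\Big|\le C|G|_{I_j}^2\le C\En_j(G).
$$
Thus $\sum_{i>j}\En_i(G)\le\theta\sum_{i\ge j}\En_i(G)$, with $\theta=C/(C+1)<1$. Across any other block the tail sum does not increase. For $j\le-1$ we argue in the same way with $b=(1-\chi^{(j)})G$. Therefore
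\begin{equation}\label{theta}
\En_j(G)\le CL^{-1}\theta^{n_j},
\end{equation}
where $n_j$ counts the good inner blocks strictly between $W_0$ and $W_j$.

The design is a Poisson process of intensity $nq$ conditioned to have $n$ points, an event of probability at least $cn^{-1/2}$. The Poisson count outside $U$ is independent of the points in $U$. Its mean is at least $n/2$, so it takes any given value with probability at most $Cn^{-1/2}$. Hence a nonnegative function of the design points in $U$ has expectation at most $C$ times its Poisson expectation.

For the Poisson process, the inner blocks are good independently, each with probability at least $1/2$ for large $n$. Only blocks with $|j|\le C/h$ carry energy, and for these at least $c|j|-C$ inner blocks lie between $W_0$ and $W_j$. So
$$
E\theta^{n_j}\le C\{(1+\theta)/2\}^{c|j|}.
$$
The first claim follows from (\ref{theta}) and Markov's inequality. For Lebesgue measure every block is good, and the proof of (\ref{theta}) gives the second claim.
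\end{proof}

\begin{lemma}\label{comp}
Let $H_R=\bigcup_{|j|\le R}I_j$. For each fixed $R$, $|G-G^\circ|_{H_R}=o_P(L^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\phi^R=\chi^{(-R-1)}(1-\chi^{(R+1)})$, and put
$$
G^R=\phi^RG^\circ,\qquad y=G-G^R,\qquad\tilde y=\phi^{R+1}y.
$$
With probability tending to one, all blocks with $|j|\le R+2$ are inner and good. The sequences $y$ and $\tilde y$ agree within distance $p+m$ of $H_{R+1}$, which contains the support of $G^R$. Thus
$$
\langle y,y\rangle_n=S_{\tilde y}(t_0)-\langle G^R,\tilde y\rangle_n
=\langle G^\circ-G^R,\tilde y\rangle_\circ-\int S_{G^R}S_{\tilde y}\,(d\nu-dt).
$$
In the rest of the proof the constants do not depend on $R$. Lemmas \ref{det}(a) and \ref{decay} give $|G^\circ-G^R|_{\mathbb Z}\le CL^{-1/2}e^{-cR}$ and $|G^R|_{\mathbb Z}\le CL^{-1/2}$. Applying Lemma \ref{det}(b) on each block and then the Cauchy--Schwarz inequality, we find
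$$
\langle y,y\rangle_n\le CL^{-1/2}\Big(e^{-cR}+\max_{|j|\le R+1}d_j\Big)|\tilde y|_{\mathbb Z}.
$$
By Lemma \ref{det}(a) and (\ref{coer}), $|\tilde y|_{\mathbb Z}\le C|y|_{H_{R+2}}\le C\langle y,y\rangle_n^{1/2}$. For $R_0\le R$ it follows that
$$
|G-G^\circ|_{H_{R_0}}\le|y|_{H_{R+2}}\le CL^{-1/2}\{e^{-cR}+o_P(1)\}.
$$
Let $n\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{lemma}\label{wts}
(a) For some $c>0$,
$$
\sum_i|w_i|e^{c|X_i-x|/h}=O_P(1),\qquad nh\sum_iw_i^2e^{c|X_i-x|/h}=O_P(1).
$$

(b) $v(\tau,t_0)\asymp L^{-1}$ and $nh\max_iw_i^2=o_P(1)$. If $\psi$ is bounded and continuous at $x$, then $\sum_iw_i^2\psi(X_i)=\kappa v(\tau,t_0)\{\psi(x)+o_P(1)\}$.

(c) $\sum_iw_i\Be_{p+1}(\{T_i\})=o_P(1)$.

(d) There is a variable $\Xi_n$ with $E[\Xi_n^2|\XX]=O_P(h/n)$ such that $|\sum_iw_i\varepsilon_i\varphi(X_i)|\le\Xi_n\Lip(\varphi)$ for all Lipschitz $\varphi$ with $\varphi(x)=0$.
\end{lemma}

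\begin{proof}
We have $\sum_{T_i\in W_j}w_i^2\le\kappa\En_j(G)$ and $\kappa/L\asymp(nh)^{-1}$, so Lemma \ref{decay} gives the second bound in (a). Since $q$ is bounded near $x$, $E\sum_ie^{-c|X_i-x|/h}=O(nh)$ for each $c>0$. The first bound follows, with a smaller $c$, by the Cauchy--Schwarz inequality.

Lemmas \ref{det}(b) and \ref{decay} give $|S_{G^\circ}(t)|\le CL^{-1}e^{-c|t-t_0|/L}$, so $v(\tau,t_0)\le C/L$. By (\ref{four}), the integral of $S_{G^\circ}$ over $|t-t_0|\le RL$ is at least $1/2$ for a large fixed $R$. Hence $v(\tau,t_0)\ge c/L$.

Put $w_i^\circ=\kappa S_{G^\circ}(T_i)$. Then $|w_i^\circ|\le C(nh)^{-1}e^{-c|X_i-x|/h}$, so (a) also holds for $w_i^\circ$. For fixed $R$ there are $O_P(nh)$ points with $|X_i-x|\le Rh$. Uniformly over them, $w_i-w_i^\circ=o_P((nh)^{-1})$ by Lemmas \ref{det}(b) and \ref{comp}. Bounding the other terms by (a) and letting $R\to\infty$ gives
$$
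\sum_i|w_i-w_i^\circ|=o_P(1),\qquad nh\sum_i(w_i-w_i^\circ)^2=o_P(1).
$$
It is therefore enough to prove (b) and (c) for $w_i^\circ$. The bound on the maximum is then immediate, and the two sums have independent terms. Extend $q$ by zero. The sum in (b) has variance $O((nh)^{-3})$ and mean
$$
\kappa\int S_{G^\circ}(t)^2\psi(t/K)\frac{q(t/K)}{q(x)}\,dt=\kappa v(\tau,t_0)\{\psi(x)+o(1)\}.
$$
The sum in (c) has variance $O((nh)^{-1})$ and mean $\int S_{G^\circ}(t)\Be_{p+1}(\{t\})\,dt+o(1)$. This integral is zero, because $\int M(t-k)\Be_{p+1}(\{t\})\,dt=\int_0^1\Be_{p+1}=0$ for every $k$.

For (d), write $\varphi(X_i)=\int_x^{X_i}\varphi'$ and take
$$
\Xi_n=\int_0^1\Big|\sum_iw_i\varepsilon_i\mathbf 1(u\text{ lies between }x\text{ and }X_i)\Big|\,du .
$$
Assumption 2 makes $\sigma^2$ bounded. By (a), the conditional $L_2$ norm of the integrand is at most $O_P((nh)^{-1/2})e^{-c|u-x|/h}$, uniformly in $u$. Minkowski's inequality gives the claim.
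\end{proof}

The last lemma is a local form of the Bernoulli expansion of Barrow and Smith (1978).

\begin{lemma}\label{quasi}
There are constants $\alpha_0,\dots,\alpha_{p+1}$ with sum one such that, for $b_k=\sum_i\alpha_iP(k+i)$, the error $P-S_b$ is zero when $P$ is a polynomial of degree at most $p$, and is $\Be_{p+1}(\{t\})$ when $P(t)=t^{p+1}$.
\end{lemma}

\begin{proof}
A polynomial $P$ of degree at most $p$ is a spline. Its coefficient $b_0$ is a linear functional of $P$, so it has the form $\sum_{i=0}^p\alpha_iP(i)$. Translation gives the other coefficients, and $P\equiv1$ gives $\sum\alpha_i=1$.

Apply this rule to $t^{p+1}$. The error has period one, because $(t+1)^{p+1}-t^{p+1}$ is reproduced exactly. It differs from $\Be_{p+1}(\{t\})$ by a spline of degree $p$ and period one. Such a spline has equal coefficients and is constant. Adding a multiple of $\Delta^{p+1}P(k)$ to the rule removes the constant.
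\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
The statements about the variance are in Lemma \ref{wts}(b). Below, every $O_P$ and $o_P$ term is bounded by a function of $\XX$ that does not depend on $r$. We may treat separately the indices $n$ with $nh<\log^2n$ and those with $nh\ge\log^2n$.

In the first case we use $|r(u)-r(x)|\le C\|r\||u-x|$, $\sum w_i=1$ and Lemma \ref{wts}(a). They give $\sum w_ir(X_i)-r(x)=O_P(h)\|r\|$. Also $|b_a(r)|+|b_\lambda(r)|\le Ch\|r\|$ and $h=o(n^{-3/4})$, so the claim holds.

Now let $nh\ge\log^2n$. By (\ref{bad}), all inner blocks are good with probability tending to one. Let $\sum'$ denote summation over their indices. From (\ref{coer}), (\ref{four}) and Lemmas \ref{det}--\ref{comp},
\begin{equation}\label{coef}
{\sum_k}'|G_k|e^{c|k-t_0|/L}=O_P(1),\qquad{\sum_k}'G_k=1+o_P(1).
\end{equation}
For the second relation, replace $G$ by $G^\circ$ on $H_R$, bound both tails, and let $R\to\infty$.

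Fix a smooth $\zeta$ that equals one near $x$ and is supported in the interior of $U$. Replacing $r$ by $\zeta r$ changes $\sum w_ir(X_i)$ by $O_P(e^{-c/h})\|r\|$. This is $o_P(a_n)\|r\|$, since $a_n\ge ch^{\max(p+1,2m)}$. We may thus assume that $r\in C^\ell(\mathbb R)$ vanishes off the support of $\zeta$. Put $\eta=\osc(r)+\sqrt h\,\|r\|$. Separating $|u-x|\le\sqrt h$ from $|u-x|>\sqrt h$ shows that
\begin{equation}\label{mod}
|r^{(j)}(u)-r^{(j)}(x)|\le C\eta\,(1+|u-x|/h),\qquad j\le\ell,\ u\in\mathbb R.
\end{equation}

Let $b_k=\sum_i\alpha_ir((k+i)/K)$ and $e_r(t)=r(t/K)-S_b(t)$. Then
\begin{equation}\label{split}
\sum_iw_ir(X_i)-r(x)=-e_r(t_0)+\sum_iw_ie_r(T_i)+\Pi(r),
\end{equation}
where, by (\ref{green}) and summation by parts,
\begin{equation}\label{pi}
\Pi(r)=\sum_iw_iS_b(T_i)-S_b(t_0)=(-1)^{m+1}\tau{\sum_k}'G_k\,\Delta^{2m}b_{k-m}.
\end{equation}
No boundary terms arise, because for large $n$ the support of $b$ lies well inside the union of the inner blocks.

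Taylor's formula at $t/K$, Lemma \ref{quasi} and (\ref{mod}) give
$$
e_r(t)=K^{-(p+1)}\Big[\frac{r^{(p+1)}(x)}{(p+1)!}\Be_{p+1}(\{t\})+O\{\eta(1+|t-t_0|/L)\}\Big].
$$
By Lemma \ref{wts}(a) and (c), the first two terms on the right of (\ref{split}) add up to
$$
b_a(r)+K^{-(p+1)}\{O_P(1)\eta+o_P(1)\|r\|\}.
$$

Suppose that $\ell\ge2m$. The mean value theorem for differences, $\sum\alpha_i=1$ and (\ref{mod}) give
$$
\Delta^{2m}b_{k-m}=K^{-2m}\big[r^{(2m)}(x)+O\{\eta(1+|k-t_0|/L)\}\big].
$$
By (\ref{coef}),
\begin{equation}\label{shr}
\Pi(r)=(-1)^{m+1}\tau K^{-2m}\big[r^{(2m)}(x)+O_P(1)\eta+o_P(1)\|r\|\big].
\end{equation}
The leading term is $b_\lambda(r)$, and $\tau K^{-2m}=h^{2m}\tau/(1+\tau)\le a_n$. This proves the claim.

Suppose finally that $\ell<2m$. Write $r=\sum_{j\le\ell}r^{(j)}(x)\pi_j+\tilde r$, where $\pi_j(u)=\zeta(u)(u-x)^j/j!$. Each $\pi_j$ is a fixed smooth function with $\pi_j^{(2m)}(x)=0$. So (\ref{shr}), used with $2m$ in place of $\ell$, gives $\Pi(\pi_j)=o_P(\tau K^{-2m})=o_P(a_n)$.

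The derivatives of $\tilde r$ up to order $\ell$ vanish at $x$. Moreover $\|\tilde r\|\le C\|r\|$, and $\osc(\tilde r)=\osc(r)$ for large $n$. Applying (\ref{mod}) to $\tilde r$ gives
$$
|\tilde r(u)|\le C\eta h^\ell(1+|u-x|/h)^{\ell+1}.
$$
The coefficients $b_k$ and the spline $S_b(t)$ formed from $\tilde r$ obey the same bound, with $u=k/K$ and $u=t/K$. The two expressions in (\ref{pi}) therefore bound $\Pi(\tilde r)$ by $O_P(h^\ell)\eta$ and $O_P(\tau h^\ell)\eta$, respectively. As $\min(1,\tau)h^\ell\le2a_n$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mom}]
Since $\osc(r_{g_0})\to0$, (\ref{dec}), Proposition \ref{prop} and Lemma \ref{wts}(b) give both expansions for $\hat f(x|g_0)$. Proposition \ref{prop} also implies that $|\sum w_ir(X_i)-r(x)|\le\Gamma_n'a_n\|r\|$ for all $r$, where $\Gamma_n'=O_P(1)$ depends only on $\XX$.

Put $\varrho=\|\hat g-g_0\|+\gamma\Lip(\hat g-g_0)$. The conditions on the guides give
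$$
\|\hat g(x)^\gamma r_{\hat g}-g_0(x)^\gamma r_{g_0}\|\le C\varrho.
$$
If $\gamma=1$, the function $\hat g(x)/\hat g-g_0(x)/g_0$ vanishes at $x$ and has Lipschitz constant at most $C\varrho$. By (\ref{dec}) and Lemma \ref{wts}(d),
$$
|\hat f(x|\hat g)-\hat f(x|g_0)|\le C\varrho\,(\Gamma_n'a_n+\gamma\Xi_n).
$$
The conditional Cauchy--Schwarz inequality gives the expansion of the mean. When $\gamma=1$, $\varrho$ is bounded. Hence, for either $\gamma$, the conditional $L_2$ norm of the difference is $\rho_nO_P(a_n)+O_P(\sqrt{h/n})$. Under the additional condition this is $o_P(\sqrt{v_n})$, which gives the variance. The last statement follows from $a_n\to0$, $h\to0$ and $n^{-1}=o(v_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Apply Proposition \ref{prop} to the first term of (\ref{dec}), and call the second term $\sqrt{v_n}Z_n$. By Lemma \ref{wts}(d),
$$
Z_n=v_n^{-1/2}\sum_iw_i\varepsilon_i+O_P(h).
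$$
Given $\XX$, this sum has independent centred terms, and its variance tends to one in probability. For $\delta>0$, its Lindeberg sum is at most
$$
\frac{\sum_iw_i^2}{v_n}\,\sup_uE[\varepsilon^2\mathbf 1(|\varepsilon|>t)|X=u],\qquad t=\frac{\delta\sqrt{v_n}}{\max_i|w_i|}.
$$
This is $o_P(1)$ by Lemma \ref{wts}(b) and Assumption 2. Lindeberg's theorem, applied along almost surely convergent subsequences, gives $Z_n\xrightarrow{D}N(0,1)$. This proves (\ref{exp}), and (\ref{norm}) follows.

Finally, the definition of the estimator gives
$$
|\hat f(x|\tilde g)-\hat f(x|\hat g)|\le O_P(1)\Big\{1+\sum_i|w_i|(1+|Y_i|)\Big\}\sup|\tilde g-\hat g|.
$$
The expression in braces is $O_P(1)$ by Lemma \ref{wts}(a) and the conditional Markov inequality. The difference is thus $o_P(\sqrt{v_n})$ and can be absorbed in $Z_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Sufficiency follows from Theorem \ref{mom}. Conversely, assume consistency. Taking $f=g_0$ shows that the noise term in (\ref{dec}) is $o_P(1)$. That term does not depend on $f$, so
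\begin{equation}\label{cons}
\sum_iw_ir(X_i)\xrightarrow{P}r(x)\quad\text{for every }r\in C^\infty[0,1].
\end{equation}

{\it Necessity of $h\to0$.} Suppose that $h\ge h_0>0$ along a subsequence. We may assume that $K$ is constant or tends to infinity. We claim that, with probability tending to one,
$$
S_b(t_0)^2\le CK^{-1}\langle b,b\rangle_n\quad\text{for all }b.
$$
If $K$ is constant, $S_b$ is a polynomial of degree at most $p$ on $[\lfloor t_0\rfloor,\lfloor t_0\rfloor+1)$. This interval has positive probability under the law of $KX$, and the law of large numbers gives the claim. If $K\to\infty$, lower $\tau$ until $L=h_1K$, where the constant $h_1\le h_0$ is so small that the new block $W_0$ is inner. This only decreases $\langle b,b\rangle_n$, and (\ref{bad}) and (\ref{eval}) give the claim.

As in (\ref{green}), the claim implies $\langle G,G\rangle_n\le C/K$, so $n\sum w_i^2\le C$. By (\ref{cons}) and the Cauchy--Schwarz inequality, $r(x)^2\le C\int r^2q$ for all smooth $r$. This fails for a narrow bump at $x$.

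{\it Necessity of $nh\to\infty$.} Suppose that $nh\le C$ along a subsequence. Then $1\le L\le C\kappa$, so $K\ge cn$ and $\tau\le C\kappa^{2m}$. We may assume that $\lambda=0$ throughout or that $\lambda>0$ throughout.

Let $\lambda=0$. With probability bounded away from zero, no $T_i$ lies within $p+1$ of $t_0$. Then $ZB(x)=0$ and all $w_i$ vanish. This contradicts (\ref{cons}) for $r\equiv1$.

Let $\lambda>0$. Put $\Lambda=a\kappa\ge ca$ and use the coordinate $z=(t-t_0)/\Lambda$. Here $a\ge1$ is a large constant, and the constants below do not depend on it. A unit interval in $z$ contains $a+o(1)$ design points on average. So, with probability at least $1/2$ for large $a$ and $n$, the following event occurs:
\begin{itemize}
\item there are design points $z_0\in[1,2]$ and $z_j\in[-2j,-2j+1]$ for $j=1,\dots,2m$;
\item the window $-4m-1\le z\le3$ contains at most $Ca$ design points.
\end{itemize}
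We work on this event and let $\Omega$ be the sum of $|w_i|$ over the window.

Let $P$ be a polynomial of degree less than $2m$, with maximum modulus $|P|_*$ on the window, and let $b_k=P((k-t_0)/\Lambda)$. Then $S_b(t)=P(z)+O(|P|_*/\Lambda)$ on the window. The points $z_1,\dots,z_{2m}$ are at least one apart, so for large $a$ Lagrange interpolation gives
\begin{equation}\label{lag}
|P|_*\le C\max_{1\le j\le2m}|S_b(t_0+\Lambda z_j)|.
\end{equation}
A null vector of $\langle\cdot,\cdot\rangle_n$ is a polynomial sequence of degree less than $m$ whose spline vanishes at all design points. By (\ref{lag}) it is zero. The equation in (\ref{green}) therefore holds. For $k$ in the window it reads
$$
(-1)^m\tau\Delta^{2m}G_{k-m}=M(t_0-k)-\sum_iw_iM(T_i-k).
$$

Let $F_k=\binom{k+m-1}{2m-1}\mathbf 1(k\ge m)$. Then $\Delta^{2m}F_{k-m}=\mathbf 1(k=0)$ and
$$
F_k=k_+^{2m-1}/(2m-1)!+O((1+|k|)^{2m-2}).
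$$
Restrict the right side of the difference equation to the integers with $-4m-1/2\le z\le5/2$, and convolve it with $F$. For large $a$, only design points in the window contribute. On this range the result differs from $(-1)^m\tau G$ by a polynomial of degree less than $2m$. Hence, for such a polynomial $P$ and with $z=(k-t_0)/\Lambda$,
\begin{equation}\label{fund}
(-1)^m\tau\Lambda^{1-2m}G_k=P(z)+\frac{z_+^{2m-1}}{(2m-1)!}+O(\Lambda^{-1}+\Omega).
\end{equation}

Form the splines with the coefficients on the two sides of (\ref{fund}). At a design point in the window, the left one has modulus $\tau\Lambda^{1-2m}|w_i|/\kappa\le C\Omega$. Evaluating at $z_1,\dots,z_{2m}$ and using (\ref{lag}) gives $|P|_*\le C(\Lambda^{-1}+\Omega)$. Evaluating at $z_0\ge1$ then gives $1\le C(\Lambda^{-1}+\Omega)$. For large $a$ we conclude that $\Omega\ge c$. So some point in the window has $|w_i|\ge c/a$.

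There is a $\delta>0$ such that $P(|\varepsilon-y|>\delta|X=u)\ge\delta$ for all real $y$ and all $u$ near $x$. Otherwise a sequence of these conditional laws would concentrate at a point, and uniform integrability would force their variances to zero, contrary to Assumption 2. Condition on $\XX$ and on all errors except the one with the large weight. It follows that the noise term in (\ref{dec}) is not $o_P(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
By (\ref{exp}), $\hat f(x|\hat g)-f(x)=\sqrt{v_n}Z_n+O_P(a_n)\|\hat r\|$. Part (b) follows because $a_n\to0$ and $n^{-1}=o(v_n)$.

For (a), take $h\asymp(n\delta_n^2)^{-1/(2\ell+1)}$, so that $h\to0$ and $nh\ge cn^{2/3}$. If $\ell=p+1$, use $\lambda=0$ and $K=1/h$. Otherwise use any $K\ge h^{-2m/(p+1)}$ and $\tau=(Kh)^{2m}-1$. In both cases $a_n\le2h^\ell$ for large $n$, and $\delta_nh^\ell\asymp(nh)^{-1/2}$ has the stated order.
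\end{proof}

\begin{proof}[Proof of Corollary \ref{opt}]
The formula for AMSE uses $\int_0^1\Be_{2m}=0$ and $\int_0^1\{\Be_{2m}/(2m)!\}^2=\beta_m$, which follow from the Fourier series of $\Be_{2m}$. Minimizing over $K$ shows that $\mathcal R(\tau)^{4m+1}$ is a positive multiple of
$$
\Psi(\tau)=(\beta_m+\tau^2)\bar v(\tau)^{4m},\qquad
\bar v(\tau)=\frac1{2\pi}\int_{-\pi}^\pi\frac{A(\omega)^2}{\{A(\omega)+\tau D(\omega)\}^2}\,d\omega.
$$
Here $\bar v(0)=1$ and $\bar v'(0)<0$, so $\Psi(0)=\beta_m$ and $\Psi'(0)<0$. By (\ref{cm}), $\Psi(\tau)\to c_m^{4m}$ as $\tau\to\infty$. Now $2\pi c_1=\pi/2$, and $2\pi c_m\ge2-1/m\ge3/2$ for $m\ge2$. Therefore
$$
(2\pi c_m)^{4m}\ge(3/2)^4>\pi^4/45\ge\sum_{k\ne0}k^{-4m},
$$
that is, $c_m^{4m}>\beta_m$. The continuous function $\Psi$ thus attains its minimum in $(0,\infty)$, and the stated inequalities hold.
\end{proof}

\noindent{\bf References}
\medskip

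{\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Barrow, D.L. and Smith, P.W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. {\it Quart. Appl. Math.} {\bf 36}, 293--304.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. {\it J. Econometrics} {\bf 186}, 345--366.

Claeskens, G., Krivobokova, T. and Opsomer, J.D. (2009). Asymptotic properties of penalized spline estimators. {\it Biometrika} {\bf 96}, 529--544.

de Boor, C. (2001). {\it A Practical Guide to Splines}. Springer.

Douglas, J., Dupont, T. and Wahlbin, L. (1975). The stability in $L^q$ of the $L^2$-projection into finite element function spaces. {\it Numer. Math.} {\bf 23}, 193--197.

Eilers, P.H.C. and Marx, B.D. (1996). Flexible smoothing with $B$-splines and penalties. {\it Statist. Sci.} {\bf 11}, 89--121.

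Fan, J., Wu, Y. and Feng, Y. (2009). Local quasi-likelihood with a parametric guide. {\it Ann. Statist.} {\bf 37}, 4153--4183.

Glad, I.K. (1998). Parametrically guided non-parametric regression. {\it Scand. J. Statist.} {\bf 25}, 649--668.

Hengartner, N., Matzner-L{\o}ber, E., Rouvi\`ere, L. and Burr, T. (2009). Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128.

Hjort, N.L. and Glad, I.K. (1995). Nonparametric density estimation with a parametric start. {\it Ann. Statist.} {\bf 23}, 882--904.

Huang, J.Z. (2003). Local asymptotics for polynomial spline regression. {\it Ann. Statist.} {\bf 31}, 1600--1635.

Huang, J.Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. {\it Ann. Statist.} {\bf 49}, 3383--3407.

Lee, Y.K., Mammen, E., Nielsen, J.P. and Park, B.U. (2020). Nonparametric regression with parametric help. {\it Electron. J. Statist.} {\bf 14}, 3845--3868.

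Li, Y. and Ruppert, D. (2008). On the asymptotics of penalized splines. {\it Biometrika} {\bf 95}, 415--436.

Martins-Filho, C., Mishra, S. and Ullah, A. (2008). A class of improved parametrically guided nonparametric regression estimators. {\it Econometric Rev.} {\bf 27}, 542--573.

Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. {\it Biometrika} {\bf 103}, 121--131.

Wang, X., Shen, J. and Ruppert, D. (2011). On the asymptotics of penalized spline smoothing. {\it Electron. J. Statist.} {\bf 5}, 1--17.

Widman, K.-O. (1971). H\"older continuity of solutions of elliptic systems. {\it Manuscripta Math.} {\bf 5}, 299--308.

Xiao, L. (2019). Asymptotic theory of penalized splines. {\it Electron. J. Statist.} {\bf 13}, 747--794.

Xiao, L., Li, Y., Apanasovich, T.V. and Ruppert, D. (2012). Local asymptotics of P-splines. arXiv:1201.0708.

Yoshida, T. and Naito, K. (2012). Semiparametric penalized spline regression. arXiv:1202.3483.

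Zhou, S., Shen, X. and Wolfe, D.A. (1998). Local asymptotics for regression splines and confidence regions. {\it Ann. Statist.} {\bf 26}, 1760--1782.
\par}

\end{document}
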